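# On the Order of Consistent Surrogates for Multi-Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three families of surrogate losses are known for the partial ranking loss, and each has a defect. Convex pairwise losses are inconsistent. Sigmoid-type pairwise losses are not convex. Univariate losses are convex and consistent, but they are not *realizable consistent*: they can fail on a linear model that contains a perfect ranker. We ask whether one surrogate can avoid all three defects, and how many of the $q$ label scores its terms must then couple. We call this number the *order* of the surrogate. A logistic loss whose threshold is re-optimized for each example has all three properties, and its order is $q$. Our main result is that high order is unavoidable for every surrogate that treats the labels symmetrically. The order must equal $q$ if the loss never attains its infimum, or if it is piecewise linear. For arbitrary convex losses it is at least $q/2-1$, even when no instance has more than two relevant labels, whereas order two suffices for one relevant label. Finally, for large $q$, the least worst-case bias of differentiable surrogates of order $r$ lies between constant multiples of $r^{-4}$ and $r^{-1}$.

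**Keywords:** Multi-Label Learning, Partial Ranking Loss, Surrogate Loss, Bayes Consistency, Realizable Consistency, Label Sampling

## 1. Introduction

In multi-label ranking, a learner gives a score to each of $q$ labels and tries to place the relevant labels above the irrelevant ones. The usual criterion counts misordered pairs. It is hard to minimize, so algorithms minimize a surrogate loss instead.

Gao and Zhou (2013) studied which surrogates are *consistent* for this criterion, meaning that minimization over all functions leads to the Bayes risk. They found that the common convex pairwise losses are inconsistent, and that sigmoid-type pairwise losses and smooth univariate losses are consistent. Both remedies have a price. The first gives up convexity. The second asks the model to locate the boundary between relevant and irrelevant labels, which ranking does not require. A linear model may therefore contain a perfect ranker that the univariate loss fails to find. The pairwise logistic, exponential and hinge losses do not fail in this way: they are *realizable consistent*.

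All these losses are sums of terms involving one or two labels. This suggests a question. Can a convex surrogate be both consistent and realizable consistent if it uses triples of labels, or larger groups? How large must the groups be?

### 1.1. Our Contributions

We first characterize the convex surrogates that are realizable consistent, and we exhibit one that is also consistent. It is the univariate logistic loss with a threshold optimized separately for each example.

Our main results are lower bounds. A surrogate has *order* at most $r$ if it is a sum of terms that each read at most $r$ scores. The terms may be non-convex, and they may depend on the whole label set. For a convex, label-symmetric surrogate with both kinds of consistency, we prove the following.

- If the loss never attains its infimum, as with logistic and exponential losses, its order is exactly $q$. The same holds if it is piecewise linear, as with hinge losses. Even terms that omit a single label are not enough.
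- With no further assumption, its order is at least $q/2-1$. This remains true if consistency is required only for tasks with at most two relevant labels per instance.

Hence sampling a small set of labels independently of the scores cannot give a symmetric convex objective with both guarantees. We also bound the resulting bias from above and below. It decays polynomially in the order.

### 1.2. Related Work

The closest results are those of Gao and Zhou (2013, Theorems 13, 16 and 17). They rule out convex losses of the form $a_Y\sum_{i\in Y,j\notin Y}\phi(f_i-f_j)$, which have order two. Duchi et al. (2010) proved related negative results for general preference data, and Calauzènes et al. (2012) showed that several ranking criteria have no consistent convex scoring surrogate at all. The latter obstruction is absent here, because Dembczyński et al. (2012) gave consistent univariate losses. Wu et al. (2021) found that these perform worse than pairwise losses in experiments, and explained the gap through generalization bounds. Mao et al. (2024a) developed consistent surrogates for general multi-label losses. We know of no earlier bound that excludes a single order $r\ge3$ for multi-label ranking.

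Realizable consistency was introduced by Long and Servedio (2013) and studied further by Zhang and Agarwal (2020). Mao et al. (2024b) combined it with consistency in learning to defer. Order differs from the convex calibration dimension (Ramaswamy and Agarwal, 2016; Zhang, 2026), which counts outputs. Our surrogates always have $q$ outputs.

Our positive construction uses known ingredients. Its threshold plays the role of the calibration label of Fürnkranz et al. (2008). Its gradient involves the limited multi-label projection of Amos et al. (2019), also used by Gupta et al. (2024), with the cardinality set to the observed number of relevant labels. The loss is the corresponding Fenchel–Young loss (Blondel et al., 2020). Proving ranking consistency through an order-preserving gradient follows Ravikumar et al. (2011). Our lower bounds start from the set of distributions that share a minimizer, as in Ramaswamy and Agarwal (2016). They also use the symmetrization of Minsky and Papert (1969) and a degree bound from Nisan and Szegedy (1994).

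### 1.3. Organization

Section 2 fixes the setting, and Section 3 characterizes realizable consistency. Section 4 studies the order needed for consistency, and Section 5 the bias at bounded order. The lemmas are proved in Section 6, and Section 7 lists what remains open.

## 2. Preliminaries

Let $q\ge3$ and $[q]=\{1,\dots,q\}$. An instance $x$ has a set $Y\subseteq[q]$ of relevant labels. We put $y_i=+1$ for $i\in Y$ and $y_i=-1$ otherwise. The empty and full sets give no pairs to rank, so we let $Y$ range over $\mathcal Y=\{Y:0<|Y|<q\}$. We write $\mathbf 1_A$ for the indicator vector of $A$, $\mathbf 1=\mathbf 1_{[q]}$ and $e_i=\mathbf 1_{\{i\}}$.

Fix penalties $a_Y>0$ and let $\bar a=\max_Y a_Y$. The *partial ranking loss* of scores $f\in\mathbb R^q$ is

$$L(f,Y)=a_Y\sum_{i\in Y,\,j\notin Y}\Big(I[f_i<f_j]+\tfrac12I[f_i=f_j]\Big).$$

It vanishes exactly on the open cone

$$C_Y=\{f: f_i>f_j\text{ for all }i\in Y,\ j\notin Y\}.$$

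For a distribution $p$ on $\mathcal Y$, put $m_i=\sum_{Y\ni i}p_Ya_Y$. The two strict orders of a pair $i,j$ have expected costs that differ by $|m_i-m_j|$, and sorting by $m$ is optimal for all pairs at once (Gao and Zhou, 2013, Lemma 7 and Eqn. (6)). The conditional regret is therefore

$$\operatorname{reg}(p,f)=\sum_{m_i>m_j}(m_i-m_j)\Big(I[f_i<f_j]+\tfrac12I[f_i=f_j]\Big).\tag{1}$$

A *surrogate* has the form $\Psi(f,Y)=a_Y\psi_Y(f)$, where each $\psi_Y:\mathbb R^q\to\mathbb R$ is continuous and bounded below. It is *convex* if every $\psi_Y$ is convex. It is *symmetric* if $\psi_Y(f)$ is unchanged when the same permutation is applied to $Y$ and $f$. When $a_Y$ depends only on $|Y|$, as it usually does, this just says that $\Psi$ ignores the names of the labels. The standard examples are

$$\psi_Y(f)=\sum_{i\in Y,\,j\notin Y}\phi(f_i-f_j)\quad\text{(pairwise)},\qquad \psi_Y(f)=\sum_{i=1}^q\phi(y_if_i)\quad\text{(univariate)}.$$

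Let $W(p,f)=\sum_Yp_Y\Psi(f,Y)$ and $W^*(p)=\inf_fW(p,f)$. For a score function $f(x)$, let $R(f)$ and $R_\Psi(f)$ be the expected values of $L$ and $\Psi$. Let $R^*$ and $R_\Psi^*$ be their infima over measurable functions.

**Definition 1.** *The surrogate $\Psi$ is consistent on $\mathcal F\subseteq\mathcal Y$ if, for every $p$ supported on $\mathcal F$,*

$$W^*(p)<\inf\{W(p,f):\operatorname{reg}(p,f)>0\}.$$

*It is consistent if this holds with $\mathcal F=\mathcal Y$.*

Consistency is equivalent to the statement that $R_\Psi(f_n)\to R_\Psi^*$ always implies $R(f_n)\to R^*$ (Gao and Zhou, 2013, Theorem 4). Our lower bounds use only the weaker consequence that exact minimizers of $W(p,\cdot)$ have zero regret.

**Definition 2.** *The surrogate $\Psi$ is realizable consistent if, for every data distribution and every linear space $\mathcal H$ of measurable score functions containing some $f^*$ with $R(f^*)=0$,*

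$$f_n\in\mathcal H\ \text{ and }\ R_\Psi(f_n)\to\inf_{\mathcal H}R_\Psi\quad\text{imply}\quad R(f_n)\to0.$$

**Definition 3.** *A function on a product set has order at most $r$ if it is a sum of functions that each depend on at most $r$ coordinates. The order of $\Psi$ is the least $r$ such that every $\psi_Y$ has order at most $r$.*

A *mixed difference* of $G$ in a set $U$ of coordinates is its alternating sum over the corners of a box in those coordinates, the others being fixed. Choose a base value $z_0$. Let $G_U(x_U)$ be the mixed difference between $z_0$ and $x_U$, with the other coordinates equal to $z_0$. Inclusion–exclusion gives

$$G(x)=\sum_UG_U(x_U).\tag{2}$$

Thus $G$ has order at most $r$ if and only if all its mixed differences in $r+1$ coordinates vanish. We will use two consequences. Bounds on order survive pointwise limits. Also, if the order is at most $r$, a mixed difference in $r$ coordinates does not depend on the remaining coordinates.

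## 3. Realizable Consistency

Realizable consistency holds when adding a perfect ranking to the scores never hurts, and an imperfect ranking always costs something.

**Theorem 4.** *A convex surrogate is realizable consistent if and only if, for every $Y\in\mathcal Y$,*

$$\psi_Y(f+v)\le\psi_Y(f)\quad\text{for all }f\in\mathbb R^q,\ v\in C_Y,\tag{3}$$

$$\inf_{f\notin C_Y}\psi_Y(f)>\inf\psi_Y.\tag{4}$$

*Sufficiency does not require convexity.*

**Proof:** ("⇐") Let $v\in C_Y$. For any $f,f'$ we have $f+tv-f'\in C_Y$ for large $t$, so Eqn. (3) gives

$$\lim_{t\to\infty}\psi_Y(f+tv)=\inf\psi_Y.\tag{5}$$

Also $\psi_Y(tv)\le\psi_Y(0)$ for $t>0$. Dominated convergence along $tf^*$ gives $\inf_{\mathcal H}R_\Psi=\mathbb E[a_Y\inf\psi_Y]$. By Eqn. (4), the excess of $R_\Psi(f)$ over this value is at least a positive constant times $\Pr(f(x)\notin C_Y)$. This proves realizable consistency.

("⇒") A single instance with label set $Y$ and $\mathcal H=\mathbb R^q$ gives Eqn. (4).

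Suppose that $\psi_Y(f+v)>\psi_Y(f)$ for some $v\in C_Y$, and put $\ell(t)=\psi_Y(tv)$. Convexity gives $\psi_Y(f+tv/2)\to\infty$ as $t\to\infty$. Since $2\psi_Y(f+tv/2)\le\psi_Y(2f)+\ell(t)$, we get $\ell(t)\to\infty$. A single instance with $\mathcal H=\mathbb Rv$ shows that $\inf_{t\le0}\ell(t)>\inf\ell$. Hence $\ell$ is coercive, and its minimizers form an interval $[t_0,t_1]\subset(0,\infty)$.

Take three instances, all with label set $Y$, with probabilities $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$. Fix $M>t_1/t_0$. Let $\mathcal H$ consist of the functions with values

$$\alpha v,\qquad\beta v,\qquad(\alpha-M\beta)v\qquad(\alpha,\beta\in\mathbb R).$$

The choice $(\alpha,\beta)=(M+1,1)$ ranks perfectly. The surrogate risk is coercive in $(\alpha,\beta)$, so it has a minimizer. Comparison with $(t_0,t_0)$ shows that this minimizer satisfies $\ell(\alpha)+\ell(\beta)\le2\min\ell+O(\epsilon)$. For small $\epsilon$ it is close to $[t_0,t_1]^2$, so $\alpha-M\beta<0$ and the third instance is misranked. This contradicts realizable consistency. □

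Pairwise losses satisfy both conditions when $\phi$ is non-increasing and $\phi(0)>\inf\phi>-\infty$. The usual univariate losses violate Eqn. (3), since that condition forces invariance under a common shift of the scores.

Call a surrogate **admissible** if it is convex, symmetric and realizable consistent. The following properties are proved in Section 6.1.

**Lemma 5.** *Let $\Psi$ be admissible and $g\in\partial\psi_Y(f)$.*

1. *Eqn. (3) holds on the closure $\overline{C}_Y$. The function $\psi_Y$ is invariant under adding multiples of $\mathbf 1$, non-increasing in the scores in $Y$, and non-decreasing in the other scores. Thus $\sum_lg_l=0$ and $g_i\le0\le g_j$ for $i\in Y$, $j\notin Y$.*
2. *If $f\notin C_Y$, then $g\ne0$.*
3. *Averaging $g$ within each group of equally scored labels outside $Y$ gives another subgradient, which we call balanced. A balanced subgradient has $g_j\ge g_l$ whenever $j,l\notin Y$ and $f_j\ge f_l$.*
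4. *If $\Psi$ has order at most $r$, then $\psi_Y$ has order at most $r-1$ in the scores outside $Y$ when those in $Y$ are fixed, and vice versa.*

## 4. The Order of Consistent Surrogates

### 4.1. A Consistent Admissible Surrogate

The univariate loss compares all scores with the fixed threshold zero. We let the threshold adapt to the example:

$$\psi_Y(f)=\min_{b\in\mathbb R}\sum_{i=1}^q\phi\big(y_i(f_i-b)\big).\tag{6}$$

Evaluating this loss is a one-dimensional convex problem, with cost $O(q)$ per iteration. The threshold is not needed for prediction.

**Theorem 6.** *Let $\phi$ be convex, non-increasing and bounded below, with a $\beta$-Lipschitz derivative, and suppose that $\phi(-t)-\phi(t)=t$ for all $t$. Then the surrogate of Eqn. (6) is admissible and consistent, and*

$$R(f)-R^*\le q^{3/2}\sqrt{\beta\bar a\,\big(R_\Psi(f)-R_\Psi^*\big)}.$$

The last condition on $\phi$ makes it linear-odd in the sense of Patrini et al. (2016). The logistic loss $\phi(t)=\ln(1+e^{-t})$ qualifies, with $\beta=1/4$. The bound has the same dependence on $q$ as that of Dembczyński et al. (2012) for the univariate loss.

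**Proof:** The minimum exists because $\phi(t)\to\infty$ as $t\to-\infty$ and both signs occur among the $y_i$. Partial minimization preserves convexity, and symmetry is clear. For $v\in C_Y$, choose $c$ with $y_i(v_i-c)>0$ for all $i$. Replacing $(f,b)$ by $(f+v,b+c)$ increases no term, so Eqn. (3) holds.

The function $\sigma=1+\phi'$ is non-decreasing, and

$$\frac{\partial}{\partial f_i}\phi\big(y_i(f_i-b)\big)=\sigma(f_i-b)-I[i\in Y].$$

Fix $p$ and $f$, and let $b_Y$ be an optimal threshold for $(f,Y)$. Freezing these thresholds gives a function $U\ge W(p,\cdot)$ with $U(f)=W(p,f)$. Its gradient is $\beta\bar a$-Lipschitz. At $f$ this gradient equals $d=u-m$, where

$$u_i=\sum_Yp_Ya_Y\,\sigma(f_i-b_Y).$$

One gradient step on $U$ yields

$$W(p,f)-W^*(p)\ge\frac{\|d\|^2}{2\beta\bar a}.\tag{7}$$

If $m_i>m_j$ and $f_i\le f_j$, then $u_i\le u_j$, so $m_i-m_j\le d_j-d_i$. By Eqn. (1) and the Cauchy–Schwarz inequality,

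$$\operatorname{reg}(p,f)\le\sum_{i<j}|d_i-d_j|\le\frac{q^{3/2}}{\sqrt2}\|d\|.\tag{8}$$

Eqns. (7) and (8) prove consistency, and Jensen's inequality gives the stated bound. Consistency for point masses is Eqn. (4), so Theorem 4 gives admissibility. □

### 4.2. Surrogates That Must Have Full Order

The threshold in Eqn. (6) couples all the scores. The next theorem shows that this is necessary for the two main types of convex loss.

**Theorem 7.** *Let $\Psi$ be admissible and consistent. Its order is $q$ in each of the following cases:*

*(a) no $\psi_Y$ attains its infimum;*

*(b) every $\psi_Y$ is a maximum of finitely many affine functions.*

The idea is to examine ties. If two labels have equal scores, consistency forces the slope that separates them to be independent of which other labels are relevant. For a function of order less than $q$, this local condition forces a global symmetry. In case (a), that symmetry would make the loss bounded along a ray on which it must grow. In case (b), the condition at ties forces a kink that involves every score.

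We need four lemmas, proved in Sections 6.2–6.5. In Lemmas 8, 10 and 11, $\mathcal F\subseteq\mathcal Y$ is a permutation-invariant family containing the singletons, and $\Psi$ is admissible and consistent on $\mathcal F$.

Call $f$ **regular** if the subgradients $g\in\partial\psi_Y(f)$, $Y\in\mathcal F$, positively span $\mathbf 1^\perp$. Equivalently, every non-constant $v$ has $\langle v,g\rangle>0$ for one of these subgradients.

**Lemma 8.** *If $f$ is regular and $f_i=f_j$ with $i\ne j$, there is a number $c$ such that*

$$g_i-g_j=c\,\big(I[i\in Y]-I[j\in Y]\big)\quad\text{for all }Y\in\mathcal F,\ g\in\partial\psi_Y(f).$$

*In particular, this quantity is the two-sided derivative of $\psi_Y$ at $f$ along $e_i-e_j$.*

**Lemma 9.** *Let $J$ be an open interval and let $G(u,x_1,\dots,x_N)$ be locally Lipschitz on $J^{N+1}$. Suppose that, for each $u$, it is symmetric in $x$ and has order at most $N-1$ in $x$. Suppose also that, for all $u,x_2,\dots,x_N\in J$,*

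$$\lim_{\epsilon\downarrow0}\frac{G(u+\epsilon,u-\epsilon,x_2,\dots,x_N)-G(u-\epsilon,u+\epsilon,x_2,\dots,x_N)}{\epsilon}=0.\tag{9}$$

*Then $G$ is symmetric in all $N+1$ variables.*

Write $\psi_Y'(f;v)$ for the one-sided directional derivative.

**Lemma 10.** *Let $f$ be non-constant, and let $A$ and $B$ be the sets where it is largest and smallest. If $\psi_Y'(f;\mathbf 1_B)>0$ for some $Y\in\mathcal F$ with $Y\subseteq A$, then $f$ is regular.*

For $Y\in\mathcal F$ and $Y\subseteq A\subsetneq[q]$, define

$$\rho_{Y,A}(t)=\psi_Y(t\mathbf 1_A).$$

This function is convex, non-increasing and bounded below. By Eqns. (4) and (5), $\rho_{\{1\},\{1\}}$ is not constant on $[0,\infty)$.

**Lemma 11.** *If some $\rho_{Y,A}$ is not differentiable at some $t>0$, then $\Psi$ has order $q$.*

**Proof of Theorem 7:** Take $\mathcal F=\mathcal Y$. In case (b), $\rho_{\{1\},\{1\}}$ is piecewise linear, bounded and non-constant on $[0,\infty)$. It therefore has a kink at some $t>0$, and Lemma 11 applies.

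In case (a), every $f$ is regular. Indeed, given a non-constant $v$, let $Y$ be the set where $v$ is smallest, so that $-v\in C_Y$. By Eqn. (5), $\psi_Y(f-tv)<\psi_Y(f)$ for large $t$. Hence $\langle v,g\rangle>0$ for every $g\in\partial\psi_Y(f)$.

Suppose that the order is at most $q-1$, and put

$$G=\psi_{\{1\}}+\psi_{[q]\setminus\{1\}}.$$

By Lemma 5(4), both summands have order at most $q-2$ in $f_2,\dots,f_q$. They are also symmetric in these scores. When $f_1=f_2$, Lemma 8 shows that the derivative of $G$ along $e_1-e_2$ is $c-c=0$. By Lemma 9, $G$ is symmetric in all $q$ scores.

For $t\ge0$ and $|A|=n$, define

$$\alpha_n(t)=\psi_{\{1\}}(t\mathbf 1_A)\ \text{ with }1\notin A,\qquad\beta_n(t)=\psi_{[q]\setminus\{1\}}(t\mathbf 1_A)\ \text{ with }1\in A.$$

By Lemma 5(1), $\alpha_n$ is non-decreasing in $n$ and $\beta_n$ is non-increasing in $n$. If $1\in A$, then $\mathbf 1_A\in\overline C_{\{1\}}$, so $\psi_{\{1\}}(t\mathbf 1_A)$ is bounded in $t$. Likewise $\psi_{[q]\setminus\{1\}}(t\mathbf 1_A)$ is bounded if $1\notin A$.

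The symmetry of $G$ thus gives $\alpha_n=\beta_n+O(1)$ as $t\to\infty$, for $1\le n\le q-1$. For these $n$,

$$\alpha_1\le\alpha_n=\beta_n+O(1)\le\beta_1+O(1)=\alpha_1+O(1).$$

The function $\alpha_0$ is constant. The mixed difference of $\psi_{\{1\}}$ in $f_2,\dots,f_q$ vanishes, so

$$0=\sum_{n=0}^{q-1}(-1)^n\binom{q-1}{n}\alpha_n=-\alpha_1+O(1).$$

All the $\alpha_n$ are therefore bounded, including $\alpha_{q-1}(t)=\psi_{\{1\}}(-te_1)$. But any $g\in\partial\psi_{\{1\}}(0)$ has $g_1<0$ by Lemma 5(1,2). Hence $\psi_{\{1\}}(-te_1)\ge\psi_{\{1\}}(0)+t|g_1|$, a contradiction. □

The inconsistency of the pairwise logistic, exponential and hinge losses is the special case of order two. The logistic version of Eqn. (6) satisfies (a), so the value $q$ is attained.

Full order alone does not give consistency. With $\phi(t)=e^{-t}$, Eqn. (6) defines an admissible surrogate satisfying (a). Its gradient at zero has $g_j-g_i=q/\sqrt{|Y|(q-|Y|)}$ for $i\in Y$, $j\notin Y$. For $q\ge4$ this depends on $|Y|$, so the surrogate is inconsistent by Lemma 8.

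### 4.3. Arbitrary Convex Surrogates

Losses such as the squared hinge reach their minimum smoothly, and Theorem 7 does not cover them. We now treat all convex losses, and we require consistency only for very small label sets.

**Theorem 12.** *If $\Psi$ is admissible and consistent on $\mathcal F=\{Y\in\mathcal Y:|Y|\le2\}$, then its order is at least $q/2-1$.*

Two relevant labels are needed for such a bound. On singletons, the pairwise exponential loss is consistent (cf. Zhang, 2004). Its conditional risk is $\sum_{i<j}(m_ie^{f_j-f_i}+m_je^{f_i-f_j})$, and the choice $f_i=\frac12\ln m_i$, taken as a limit where $m_i=0$, minimizes all terms at once. The required order therefore jumps from two to $\Theta(q)$ when a second relevant label is allowed.

The new difficulty is that some score vectors are not regular. We overcome it by showing that the identity needed at ties is polynomial in the multiplicities of the scores. It then extends from regular vectors to the others. We use the following standard facts, proved in Section 6.6.

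**Lemma 13.** *Let $Z$ be finite. For $x\in Z^N$, let $n(x)=(n_z)_{z\in Z}$ count the occurrences of each value.*

1. *A symmetric function on $Z^N$ of order at most $d$ is a polynomial of degree at most $d$ in $n(x)$.*
2. *A polynomial of degree at most $N$ that vanishes at every $n(x)$ vanishes on the whole hyperplane $\sum_zn_z=N$.*

**Proof of Theorem 12:** Suppose that the order $r$ is less than $q/2-1$. Then $2r-2\le q-5$. Eqn. (4) gives $r\ge1$, so $q\ge5$.

By Lemma 11, every $\rho_{Y,A}$ is differentiable on $(0,\infty)$, and by convexity its derivative is continuous. Define

$$T=\sup\{t>0:\rho_{Y,A}'(t)<0\text{ for some }Y,A\}\in(0,\infty].$$

Then

$$\rho_{Y,A}'(t)\to0\quad\text{as }t\uparrow T,\qquad\text{for all }Y,A.\tag{10}$$

For finite $T$ this follows from continuity. For $T=\infty$ it follows from convexity and boundedness. Put

$$G=\psi_{\{1\}}+\psi_{\{2\}}-\psi_{\{1,2\}}.$$

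*Step 1: $G$ is symmetric on $[0,t]^q$ for every $0<t<T$.*

Choose $Y,A$ with $\rho_{Y,A}'(t)<0$, and let $k=|Y|\le2$. Fix $f\in(0,t)^q$ with $f_1=f_3$, and let $Z=\{0,t,f_1,\dots,f_q\}$. We define two polynomials in the count vector of $x\in Z^q$.

First, let $x$ equal $t$ on some $k$-element set $Y'$, and put

$$Q=\psi_{Y'}'(x;\mathbf 1_B),\qquad B=\{j:x_j=0\}.$$

This is a limit of difference quotients in which every zero coordinate is replaced by $\epsilon$. Such a coordinatewise substitution does not increase order. By Lemma 5(4), $Q$ is a symmetric function of order at most $r-1$ of the coordinates outside $Y'$. By Lemma 13(1) and the symmetry of $\Psi$, it is a polynomial $Q(n)$ of degree at most $r-1$ in $n=n(x)$.

This polynomial is not zero, since its value at $n(t\mathbf 1_A)$ is $-\rho_{Y,A}'(t)>0$. Moreover, for $x$ as above, $Q(n(x))\ge0$, and if it is nonzero then $x$ is regular by Lemma 10.

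Second, let $(x_1,x_2,x_3)=(f_1,f_2,f_3)$, and put

$$D=\lim_{\epsilon\downarrow0}\frac{G(x+\epsilon(e_1-e_3))-G(x-\epsilon(e_1-e_3))}{\epsilon}.$$

The limit exists because $G$ is a difference of convex functions. Terms of $G$ that involve neither coordinate 1 nor coordinate 3 cancel. So $D$ is a symmetric function of order at most $r-1$ in $x_4,\dots,x_q$, and hence a polynomial $D(n)$ of degree at most $r-1$. If $x$ is regular, Lemma 8 gives $D=2(c+0-c)=0$.

It follows that $Q(n)D(n)=0$ at the count vector of every $x$ of the form

$$(f_1,f_2,f_3,t,t,x_6,\dots,x_q).$$

There are $q-5$ free coordinates, and $\deg(QD)\le2r-2\le q-5$. By Lemma 13(2), applied to the counts of the free coordinates, $QD$ vanishes on the hyperplane $\sum_zn_z=q$. Polynomials on a hyperplane form an integral domain, so $D$ vanishes there. In particular, $D=0$ at $x=f$.

This is Eqn. (9) with $J=(0,t)$, $u=f_1$, the variables $f_3,\dots,f_q$, and $f_2$ fixed. The order in these $q-2$ variables is at most $r\le q-3$. By Lemma 9, $G$ is symmetric in $f_1,f_3,\dots,f_q$. By its definition it is also symmetric in $f_1,f_2$. It is therefore fully symmetric on $(0,t)^q$, and by continuity on $[0,t]^q$.

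*Step 2: the contradiction.*

For $0<t<T$, the value $\omega_n(t)=G(t\mathbf 1_A)$ depends on $A$ only through $n=|A|$. The functions $\omega_0$ and $\omega_q$ are constant. For $2\le n<q$ we may take $A\supseteq\{1,2\}$, which gives

$$\omega_n=\rho_{\{1\},A}+\rho_{\{2\},A}-\rho_{\{1,2\},A}.$$

By Eqn. (10), $\omega_n'(t)\to0$ as $t\uparrow T$ for every $n\ne1$. Since $G$ has order less than $q$, we have $\sum_n(-1)^n\binom qn\omega_n=0$. Hence $\omega_1$ is differentiable and $\omega_1'(t)\to0$ as well.

On the other hand,

$$\omega_1(t)=\rho_{\{1\},\{1\}}(t)+\psi_{\{2\}}(te_1)-\psi_{\{1,2\}}(te_1).$$

The derivative of the first term tends to zero. The last term, with its minus sign, is non-decreasing. A balanced $g\in\partial\psi_{\{2\}}(0)$ has $g_1>0$ by Lemma 5, and by convexity the right derivative of the middle term is at least $g_1$. Thus $\liminf_{t\uparrow T}\omega_1'(t)\ge g_1>0$, a contradiction. □

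With many labels, it is common to evaluate a loss on a small random subset of them. The expected loss is then a weighted sum of terms that each read few scores. This gives the following corollary.

**Corollary 14.** *Suppose that at most $r<q/2-1$ labels are sampled, by any rule that may depend on $Y$ but not on $f$, and that any loss is evaluated on their scores. If the expected loss is admissible, then it is inconsistent on some task with at most two relevant labels per instance.*

## 5. Approximate Consistency at Bounded Order

We now ask how large the inconsistency at order $r$ must be. With $a_Y\equiv1$, regrets range up to a constant times $q^2$, so $q^2$ is the natural unit.

### 5.1. An Upper Bound by Sampling

Let $\phi$ be the logistic loss and $r\ge2$. Draw $I_1,\dots,I_r$ independently and uniformly from $[q]$, and define

$$\psi_Y(f)=\frac qr\,\mathbb E\inf_{b\in\mathbb R}\sum_{s=1}^r\phi\big(y_{I_s}(f_{I_s}-b)\big).\tag{11}$$

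**Theorem 15.** *The surrogate of Eqn. (11) is differentiable and admissible, has order at most $r$, and satisfies*

$$R(f)-R^*\le\frac{\bar a q^2}{r}+\frac{q^{3/2}}2\sqrt{\bar a\,\big(R_\Psi(f)-R_\Psi^*\big)}.$$

**Proof:** The order bound is immediate. Convexity, symmetry and Eqn. (3) follow as in Theorem 6. The infimum of $\psi_Y$ is zero, while a sample containing $i\in Y$ and $j\notin Y$ with $f_i\le f_j$ costs at least $\phi(0)$. This gives Eqn. (4).

Let $\sigma(t)=1/(1+e^{-t})$. For $z\in\mathbb R^r$ and $0<k<r$, let $b(z,k)$ be the unique solution of $\sum_s\sigma(z_s-b)=k$. It is smooth in $z$. Put $\pi_s(z,k)=\sigma(z_s-b(z,k))$, with $\pi_s=0$ for $k\le0$ and $\pi_s=1$ for $k=r$. The function $\pi_1$ is non-decreasing in $k$. It is also non-decreasing in $z_1$, because raising $z_1$ raises $b$ and lowers the other $\pi_s$, while the sum stays fixed.

Let $z=(f_{I_s})_s$, and let $K$ count the draws in $Y$. If $0<K<r$, the optimal threshold is $b(z,K)$. Otherwise the sample contributes zero for all $f$. This proves differentiability. Freezing the thresholds gives Eqn. (7) with $\beta=1/4$ and

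$$d_i=\sum_Yp_Ya_Y\,\mathbb E[\pi_1(z,K)\mid I_1=i]-m_i.$$

Let $K'=K-I[I_1\in Y]$, which does not depend on the first draw. Then

$$u_i=\sum_Yp_Ya_Y\,\mathbb E[\pi_1(z,K')\mid I_1=i]$$

satisfies $u_i\le u_j$ whenever $f_i\le f_j$. We have $d_i=u_i+\delta_i-m_i$ with $\delta_i\ge0$, and

$$\sum_i\delta_i\le q\sum_Yp_Ya_Y\,\mathbb E\big[\pi_1(z,K)-\pi_1(z,K-1)\big]\le\frac{q\bar a}{r}.$$

The last step uses exchangeability of the draws and $\sum_s[\pi_s(z,K)-\pi_s(z,K-1)]\le1$.

If $m_i>m_j$ and $f_i\le f_j$, then $m_i-m_j\le\delta_i+|d_i-d_j|$. So the bound in Eqn. (8) holds with the additional term $\bar aq^2/r$. Eqn. (7) and Jensen's inequality finish the proof. □

### 5.2. A Lower Bound

The bias cannot decay faster than a power of the order.

**Theorem 16.** *Let $a_Y\equiv1$, and let $q$ be a multiple of $34r^2$. For every differentiable admissible surrogate of order at most $r$, there are a distribution $p$ and a minimizer $f$ of $W(p,\cdot)$ with*

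$$\operatorname{reg}(p,f)\ge\frac1{24}\Big(\frac{q}{34r^2}\Big)^2.$$

We use a result of Ehlich and Zeller and of Rivlin and Cheney, in the form given by Nisan and Szegedy (1994). If a polynomial satisfies $b_1\le P(n)\le b_2$ for all integers $0\le n\le N$, and $|P'(\xi)|\ge c>0$ for some $\xi\in[0,N]$, then

$$\deg P\ge\sqrt{\frac{cN}{c+b_2-b_1}}.\tag{12}$$

**Proof:** Divide the labels into $34r^2$ blocks of equal size $M$. Restrict to label sets that are unions of blocks and to scores that are constant on blocks. This gives a surrogate on $34r^2$ labels that satisfies the same hypotheses. By averaging within blocks, its minimizers are minimizers for the original surrogate, where their regret is $M^2$ times as large.

It therefore suffices to take $q=34r^2$. Assume that every minimizer, for every $p$, has regret below $1/24$. Put $N=q-2$ and

$$h(t)=\psi_{\{1\}}(0,0,t,\dots,t),\qquad\tilde h(t)=\psi_{[q]\setminus\{1\}}(0,0,-t,\dots,-t).$$

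Both functions are convex, non-decreasing and bounded below.

At $f=0$, the gradients for $\{1\}$ and its complement are $\gamma(\mathbf 1-qe_1)$ and $-\tilde\gamma(\mathbf 1-qe_1)$, with $\gamma,\tilde\gamma>0$. Give these two sets probabilities proportional to $\tilde\gamma$ and $\gamma$. Then $0$ is a minimizer, with regret at least $|\gamma-\tilde\gamma|/(2\gamma+2\tilde\gamma)$. Hence the ratio $h'(0)/\tilde h'(0)=\gamma/\tilde\gamma$ lies strictly between $1/2$ and $2$.

Both derivatives are continuous and tend to zero at $-\infty$. So there are $\theta,\tilde\theta>0$ with

$$2h'(-\theta)=\tilde h'(\theta),\qquad2\tilde h'(-\tilde\theta)=h'(\tilde\theta).$$

Negating the scores and complementing the label sets preserves all hypotheses and exchanges $h$ with $\tilde h$. We may thus assume $\theta\le\tilde\theta$. With $s=h'(-\theta)>0$, we get

$$h'(\theta)\le h'(\tilde\theta)=2\tilde h'(-\tilde\theta)\le2\tilde h'(\theta)=4s.\tag{13}$$

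At $f=(0,0,-\theta,\dots,-\theta)$, there are $u,\tilde u\ge0$ such that

$$\nabla\psi_{\{1\}}=\Big(-u-s,\ u,\ \frac sN,\dots,\frac sN\Big),\qquad\nabla\psi_{[q]\setminus\{1\}}=\Big(\tilde u+2s,\ -\tilde u,\ -\frac{2s}N,\dots,-\frac{2s}N\Big).$$

Exchanging the first two coordinates gives the gradients for $\{2\}$ and its complement.

Suppose that $u\le s/4$. Then $\mu=(2u+s)/(4\tilde u+4s)\le3/8$. Give the sets $\{1\}$, $\{2\}$, $[q]\setminus\{1\}$ and $[q]\setminus\{2\}$ probabilities proportional to

$$\tfrac32,\qquad\tfrac12,\qquad\tfrac12+\mu,\qquad\tfrac12-\mu.$$

The gradients average to zero, so $f$ is a minimizer. But $f_1=f_2$ and $m_1-m_2=(1-2\mu)/3\ge1/12$, so its regret is at least $1/24$. This is excluded, and therefore $u>s/4$.

Let $P(n)$ be the value of $\psi_{\{1\}}$ when $f_1=0$, exactly $n$ other scores equal $\theta$, and the rest equal $-\theta$. By Lemmas 5(4) and 13(1), $P$ is a polynomial of degree at most $r-1$. Convexity and monotonicity in the second score give

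$$h(-\theta)-u\theta\le P(0)\le h(-\theta),\qquad P(1)\ge h(-\theta)+u\theta.$$

For $0\le n\le N$, monotonicity and Eqn. (13) give

$$P(0)\le P(n)\le h(\theta)\le h(-\theta)+8s\theta\le P(0)+33u\theta.$$

Since $P(1)-P(0)\ge u\theta$, Eqn. (12) applies with $c=u\theta$. It yields $34(r-1)^2\ge N=34r^2-2$, which is false. □

## 6. Proofs of Lemmas

### 6.1. Proof of Lemma 5

Continuity extends Eqn. (3) to $\overline C_Y$. This cone contains $\pm\mathbf 1$, each $e_i$ with $i\in Y$, and each $-e_j$ with $j\notin Y$. Property 1 follows. Property 2 follows from Eqn. (4), since a point with a zero subgradient is a minimizer.

The subdifferential is convex and invariant under permutations that fix $f$ and $Y$. So the average in Property 3 is a subgradient. If $j,l\notin Y$, exchanging $f_j$ and $f_l$ does not change $\psi_Y$. The subgradient inequality then gives $(f_j-f_l)(g_j-g_l)\ge0$, which completes Property 3.

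For Property 4, note that $r\ge1$ by Eqn. (4). A mixed difference in $r$ scores outside $Y$ does not depend on the scores in $Y$. Add $t\mathbf 1_Y$ and let $t\to\infty$. By Eqn. (5), every term tends to $\inf\psi_Y$, so the alternating sum is zero. For scores inside $Y$, use $-t\mathbf 1_{[q]\setminus Y}$ instead. □

### 6.2. Proof of Lemma 8

Put $\chi(Y)=I[i\in Y]-I[j\in Y]$. Consider a finite relation $\sum_\alpha\lambda_\alpha g^\alpha=0$ with $\lambda_\alpha>0$, $Y_\alpha\in\mathcal F$ and $g^\alpha\in\partial\psi_{Y_\alpha}(f)$. Then $f$ minimizes $W(p,\cdot)$ for

$$p_Y\propto a_Y^{-1}\sum_{\alpha:\,Y_\alpha=Y}\lambda_\alpha.$$

Its regret is zero by consistency. Since $f_i=f_j$, Eqn. (1) gives $m_i=m_j$, that is, $\sum_\alpha\lambda_\alpha\chi(Y_\alpha)=0$.

By regularity, each $z\in\mathbf 1^\perp$ has a positive representation $z=\sum_\alpha\lambda_\alpha g^\alpha$. Define $\Lambda(z)=\sum_\alpha\lambda_\alpha\chi(Y_\alpha)$. Adding a fixed representation of $-z$ and using the preceding paragraph shows that $\Lambda$ is well defined. It is additive and positively homogeneous, hence linear. Thus $\Lambda=\langle v,\cdot\rangle$ for a unique $v\in\mathbf 1^\perp$.

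Exchanging $i$ and $j$ fixes $f$, permutes the pairs $(Y,g)$, and negates $\chi$. It therefore negates $v$, so $v=\kappa(e_i-e_j)$ for some $\kappa$. We have $\kappa\ne0$ because $\chi(\{i\})=1$. Take $c=1/\kappa$. □

### 6.3. Proof of Lemma 9

We use induction on an upper bound $s\le N-1$ for the order in $x$. The base case $s=-1$ means $G=0$.

Let $s\ge0$ and fix $z_0\in J$. Let $h(u;w_1,\dots,w_s)$ be the mixed difference of $G$ in $x_2,\dots,x_{s+1}$ between $z_0$ and $w$. It is symmetric in $w$. It does not depend on the other coordinates of $x$, and in particular not on $x_1$.

Taking this mixed difference of Eqn. (9) gives

$$\lim_{\epsilon\downarrow0}\frac{h(u+\epsilon;w)-h(u-\epsilon;w)}{\epsilon}=0\quad\text{for every }u\in J.$$

The function $h(\cdot\,;w)$ is locally Lipschitz, and its derivative is zero wherever it exists. So $h=h(w)$ does not depend on $u$.

Let $H$ be the sum of $h$ over all $s$-element subsets of the variables $u,x_1,\dots,x_N$. It is locally Lipschitz and fully symmetric, so it satisfies Eqn. (9). Its terms without $u$ are exactly the components of $G$ with $|U|=s$ in Eqn. (2). Its other terms involve only $s-1$ coordinates of $x$. Hence $G-H$ satisfies the hypotheses with order at most $s-1$ in $x$. By induction $G-H$ is fully symmetric, and so is $G$. □

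### 6.4. Proof of Lemma 10

Some $g^0\in\partial\psi_Y(f)$ has $\langle g^0,\mathbf 1_B\rangle>0$. Balancing preserves this sum, so we may take $g^0$ balanced. By Lemma 5(3), $g_j^0>0$ for all $j\notin Y$.

Let $v$ be non-constant. Subgradients sum to zero, so we may assume $\min_lv_l=0$. Put $M=\{l:v_l=0\}$. If $A\subseteq M$, then $Y\subseteq M$, and $\langle v,g^0\rangle=\sum_{j\notin M}v_jg_j^0>0$.

Otherwise choose $j\in A\setminus M$, $i\in M$ and a balanced $g\in\partial\psi_{\{i\}}(f)$. Since $f_j\ge f_i$, Lemma 5(2) gives $g\ne0$. The coordinates of $g$ other than $g_i$ are non-negative and not all zero, and $g_j$ is the largest of them. Hence $\langle v,g\rangle\ge v_jg_j>0$. □

### 6.5. Proof of Lemma 11

Put $f=t\mathbf 1_A$ and $B=[q]\setminus A$. The left derivative of $\rho_{Y,A}$ at $t$ is smaller than the right derivative, so it is negative. By shift invariance, $\psi_Y'(f;\mathbf 1_B)>0$. Thus $f$ is regular by Lemma 10.

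By Lemma 8, the difference of two subgradients of $\psi_Y$ at $f$ is constant on $A$ and constant on $B$. Its coordinates sum to zero, so it is a multiple of $w=\mathbf 1_A-(|A|/q)\mathbf 1$. The subdifferential is therefore a segment $[g-\kappa w,\,g+\kappa w]$, with $\kappa>0$ because of the kink. Consequently

$$\psi_Y'(f;v)=\langle g,v\rangle+\kappa\,|\langle w,v\rangle|.$$

As a function of $v$, this is a pointwise limit of difference quotients, so its order is at most that of $\psi_Y$.

No coordinate of $w$ is zero. Consider the box with corners given by $w_lv_l\in\{-\frac1{2q},\,1-\frac1{2q}\}$. If $n$ coordinates take the second value, then

$$|\langle w,v\rangle|=|n-\tfrac12|=\langle w,v\rangle+I[n=0].$$

The mixed difference of $\psi_Y'(f;\cdot)$ in all $q$ coordinates is thus $\pm\kappa\ne0$. □

### 6.6. Proof of Lemma 13

A function of order at most $d$ is a linear combination of indicators that prescribe the values of at most $d$ coordinates. The average of such an indicator over all permutations is a constant times a product of falling factorials of the counts, of total degree at most $d$. This proves Property 1.

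For Property 2, eliminate one count using $\sum_zn_z=N$. Expand the polynomial in the basis $\prod_z\binom{n_z}{k_z}$, $\sum_zk_z\le N$, over the remaining counts. Each coefficient is a forward difference at the origin. It involves only values at count vectors, so it is zero. □

## 7. Conclusion and Future Work

For multi-label ranking with a symmetric surrogate, one cannot have convexity, consistency, realizable consistency and low order together. Table 1 shows that any three of them can be had. The three families studied by Gao and Zhou (2013) each give up one of the first three properties, and Eqn. (6) gives up the fourth.

**Table 1:** Properties of surrogates for the partial ranking loss.

| Surrogate | Convex | Consistent | Realizable consistent | Order |
|---|---|---|---|---|
| Pairwise sigmoid | × | √ | √ | 2 |
| Pairwise logistic, exponential or hinge | √ | × | √ | 2 |
| Univariate logistic or exponential | √ | √ | × | 1 |
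| Logistic with optimized threshold, Eqn. (6) | √ | √ | √ | $q$ |
| Sampled version, Eqn. (11) | √ | bias at most $\bar aq^2/r$ | √ | at most $r$ |

Three questions remain open. For convex losses outside Theorem 7, we have determined the least order only up to a factor of about two. Our lower bounds assume symmetry, and we do not know whether treating some labels differently can reduce the order. Finally, the exponent of the optimal bias lies between 1 and 4, and its exact value would tell how many labels must be sampled to reach a given accuracy.
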